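\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\ri}{\operatorname{ri}}

\begin{document}

\centerline{\bf Monge problems with singular marginals depending on a parameter}

\vskip .2in
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.}
We study the Monge problem with the quadratic cost in $\R^d$ for singular marginals, where optimal mappings need not exist. Suppose that the atomless parts of both marginals vanish on Lipschitz surfaces of dimension $d-2$. This covers all measures on the plane and hypersurface measures in every dimension. We prove that some optimal plan then has the least conditional variance. This gives a criterion: an optimal mapping exists precisely when optimal plans can split arbitrarily little mass. For measurable families of such marginals the set of parameters for which the problem is solvable is measurable, and on all of this set optimal mappings can be chosen jointly measurable. The dimension $d-2$ is sharp. For measures on finitely many polynomial arcs in $\R^3$, one of which slides with the parameter, the solvability set can be an arbitrary Souslin set, and optimal mappings can exist for all values of the parameter without admitting a Borel selection.

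\section{Introduction}

Let $\mu$ and $\nu$ be probability measures on $\R^d$ with finite second moments, and let $\Pi(\mu,\nu)$ consist of the probability measures on $\R^d\times\R^d$ with projections $\mu$ and $\nu$. The Kantorovich problem with the quadratic cost concerns the quantity
$$
K(\mu,\nu)=\min_{\sigma\in\Pi(\mu,\nu)}\int |x-y|^2\,d\sigma .
$$
Its minimizers are the optimal plans. We say that the Monge problem for $(\mu,\nu)$ is \emph{solvable} if some optimal plan is concentrated on the graph of a Borel mapping $S$, and then $S$ is called an optimal mapping. For atomless $\mu$ this is the same as attainment of the infimum of the cost over all mappings taking $\mu$ to $\nu$, see \cite{Pr}.

If $\mu$ vanishes on Lipschitz hypersurfaces, the problem is solvable for every $\nu$ and the optimal plan is unique (Brenier \cite{Br}, Gangbo and McCann \cite{GM96}). Gigli \cite{Gi} described all measures $\mu$ with this property. For other measures solvability depends on the pair. On the real line there is a simple criterion, see Alfonsi and Jourdain \cite{AJ}. For measures on hypersurfaces, Gangbo and McCann \cite{GM00} showed that optimal plans can be forced to split mass even on boundaries of strictly convex bodies, where these plans are still unique. Without uniqueness one has to search a compact convex set of plans for an element of a nonclosed subset, and the direct method does not apply.

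Now let the marginals $\mu_t$ and $\nu_t$ depend measurably on a parameter. Bogachev and Malofeev \cite{BM} proved that optimal plans and their conditional measures can be made Borel in the parameter. The same questions arise for the Monge problem. Is the set of parameters for which it is solvable a Borel set? Can optimal mappings $S_t(x)$ be made Borel in $(t,x)$? The first question asks, in effect, whether solvability can be recognized from the marginals by countably many limit operations.

Partial answers are known. Fontbona, Gu\'erin and M\'el\'eard \cite{FGM} obtained jointly measurable optimal mappings when each optimal plan is unique and is given by a mapping. Continuity in this case is studied in \cite{BP}. Toneian \cite{To} dropped uniqueness, but he assumes solvability, and his mappings are optimal only for almost all $t$ with respect to a measure fixed in advance. He also showed that the Kantorovich value for a Borel cost function need not be Borel. Lavenant and Savar\'e \cite{LS} constructed Borel families of transport mappings with no requirement of optimality.

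We show that the answers change at dimension $d-2$. If, apart from their atoms, both marginals vanish on Lipschitz surfaces of this dimension, then there is an existence theorem (Theorem~\ref{t1}), it yields a necessary and sufficient condition for solvability (Corollary~\ref{c1}), and both questions have positive answers (Theorem~\ref{t2}). On the plane these results hold for all pairs of measures with finite second moments. For measures on surfaces of dimension $d-2\ge1$ all three statements fail, even for polynomial data (Theorem~\ref{t3} and Remark~\ref{r2}). In particular, the Monge counterpart of the selection theorem of \cite{BM} holds for arbitrary marginals if and only if $d\le2$.

To prove the existence theorem we view the subdifferential of a convex potential as a bipartite graph, as is customary in the study of extreme plans \cite{HW}, \cite{AKM}. We show that, once the atoms are removed, a minimizing sequence has enough compactness on each component of this graph. We pass to the limit along different subsequences on different components, and use the multidimensional Fatou lemma to keep the correct masses at the atoms.

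The main results are stated in Section~3. The positive ones are proved in Section~4, and the examples are constructed in Section~5.

\section{Notation and terminology}

We write $\mu\circ S^{-1}$ for the image of $\mu$ under $S$, $I_B$ for the indicator of $B$, and $\lambda$ for Lebesgue measure on $(0,1)$. The relative interior of a convex set $B$ is $\ri B$. We put $\mathbb{N}_0=\{0,1,\ldots\}$.

The space $\mathcal{P}_2(\R^d)$ of probability measures with finite second moments is complete and separable in the metric $\sqrt K$. This metric and the weak topology have the same Borel sets. On $\Pi(\mu,\nu)\subset\mathcal{P}_2(\R^{2d})$ the two topologies coincide. Both $\Pi(\mu,\nu)$ and the set $\Opt(\mu,\nu)$ of optimal plans are compact.

Let $X$ and $Y$ be two copies of $\R^d$. For a finite measure $\tau\ge0$ on $X\times Y$ with a finite second moment, let $\tau^x$ be its conditional measures on $Y$, and put
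$$
b_\tau(x)=\int y\,\tau^x(dy),\qquad
V_B(\tau)=\int_{B\times Y}|y-b_\tau(x)|^2\,d\tau
=\int_{B\times Y}\bigl(|y|^2-|b_\tau(x)|^2\bigr)\,d\tau .
$$
The number $V(\tau)=V_X(\tau)$ is the \emph{conditional variance} of $\tau$. It vanishes exactly when $\tau$ is concentrated on a graph. Since $V(\tau)$ is the infimum of $\int|y-\psi(x)|^2\,d\tau$ over bounded continuous mappings $\psi$, the function $V$ is upper semicontinuous on $\mathcal{P}_2(\R^{2d})$. Set
$$
D(\mu,\nu)=\inf\{V(\sigma)\colon\sigma\in\Opt(\mu,\nu)\}.
$$

For $d\le2$ let $\mathcal{R}_d=\mathcal{P}_2(\R^d)$. For $d\ge3$ let $\mathcal{R}_d$ consist of the measures in $\mathcal{P}_2(\R^d)$ whose atomless part vanishes on the image of every Lipschitz mapping $\R^{d-2}\to\R^d$. It suffices that the atomless part be absolutely continuous with respect to a Hausdorff measure of dimension greater than $d-2$.

The Souslin subsets of a Polish space $Z$ are the projections of closed subsets of $Z\times\mathbb{N}_0^\infty$. They include all projections of Borel sets and are measurable with respect to every finite Borel measure. For these and other facts of descriptive set theory we refer to \cite{Ke}.

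\section{Monge problems with a parameter}

We begin with a single pair of marginals.

\begin{theorem}\label{t1}
Let $\mu,\nu\in\mathcal{R}_d$ and let plans $\sigma_n\in\Opt(\mu,\nu)$ converge weakly to $\sigma$. Then every weak neighborhood of $\sigma$ contains a plan $\sigma'\in\Opt(\mu,\nu)$ with
$$
V(\sigma')\le\liminf_{n\to\infty}V(\sigma_n).
$$
In particular, the infimum $D(\mu,\nu)$ is attained.
\end{theorem}

One cannot always take $\sigma'=\sigma$. For uniform measures on two orthogonal segments all plans are optimal, and those with $V=0$ form a dense proper subset.

\begin{corollary}\label{c1}
For distinct $\mu,\nu\in\mathcal{R}_d$ the following are equivalent:

{\rm(i)} the Monge problem for $(\mu,\nu)$ is solvable;

{\rm(ii)} for every $\varepsilon>0$ there is an optimal plan $\sigma$ such that $\sigma^x$ is a Dirac measure outside a set of $\mu$-measure less than $\varepsilon$;

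{\rm(iii)} $D(\mu,\nu)=0$;

{\rm(iv)} with $\mu_v=\mu\circ({\rm id}+v)^{-1}$ for $v\in L^2(\mu,\R^d)$, one has
$$
\sup_{\|v\|_{L^2(\mu)}\le1}\ \lim_{\varepsilon\downarrow0}
\frac{\sqrt{K(\mu,\nu)}-\sqrt{K(\mu_{\varepsilon v},\nu)}}{\varepsilon}=1 .
$$
\end{corollary}

Condition (iv) involves only the values of the transportation cost.

\begin{theorem}\label{t2}
Let $(T,\mathcal{T})$ be any measurable space and let $t\mapsto\mu_t$, $t\mapsto\nu_t$ be measurable mappings with values in $\mathcal{R}_d$. Then there is a measurable mapping $t\mapsto\sigma_t\in\Opt(\mu_t,\nu_t)$ with $V(\sigma_t)=D(\mu_t,\nu_t)$ for all $t$. The set $T_0$ of parameters for which the Monge problem is solvable belongs to $\mathcal{T}$, and there is a $\mathcal{T}\otimes\mathcal{B}(\R^d)$-measurable mapping $(t,x)\mapsto S_t(x)$ such that $S_t$ is an optimal mapping for every $t\in T_0$.
\end{theorem}

The next theorem treats the first case not covered above, that of curves in $\R^3$. Let $\gamma(a)=(a,a^2,a^3)$. For a mapping $p\colon(0,1)\to\R^3$ we write $[p(s)]$ for the measure $\lambda\circ p^{-1}$.

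\begin{theorem}\label{t3}
There exist $n$ and nonconstant polynomial mappings $p_i\colon\R\to\R^3$ and $q_i\colon\R\to\R$ with rational coefficients such that the measures
$$
\mu=\frac1n\sum_{i=1}^n[p_i(s)],\qquad
\nu_{t,r}=\frac1n\Bigl([\gamma(2+t+s)]+[\gamma(4+r+s)]+\sum_{i=3}^n[\gamma(q_i(s))]\Bigr),
$$
where $t,r\in[0,1]$, have the following properties.

{\rm(i)} For every Souslin set $A\subset[0,1]$ there is $r$ such that the Monge problem for $(\mu,\nu_{t,r})$ is solvable if and only if $t\in A$.

{\rm(ii)} There is $r$ such that this problem is solvable for all $t\in[0,1]$, but no Borel mapping $(t,x)\mapsto S_t(x)$ is optimal for all $t$.

Both assertions hold, with the same measures, for every cost function $h(|x-y|)$ with $h$ continuous and strictly increasing.
\end{theorem}

Taking $T=\mathcal{P}_2(\R^d)^2$ in Theorem~\ref{t2} for $d\le2$, and embedding $\R^3$ in $\R^d$ for $d\ge3$, we obtain the following.

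\begin{corollary}\label{c2}
Each of the following statements holds if and only if $d\le2$.

{\rm(i)} The pairs for which the Monge problem is solvable form a Borel subset of $\mathcal{P}_2(\R^d)^2$.

{\rm(ii)} There is a Borel mapping $(\mu,\nu,x)\mapsto S_{\mu,\nu}(x)$ that is optimal for every such pair.
\end{corollary}

\section{Auxiliary results and proofs}

We need the following special cases of \cite[Corollaries 4.3 and 3.6, Theorem 6.1, Lemma 5.10]{BM}.

\vskip .1in
{\bf Theorem A.}
{\it {\rm(i)} There are Borel mappings $\Phi_n$ on $\mathcal{P}_2(\R^d)^2$ such that $\{\Phi_n(\mu,\nu)\}$ is a dense subset of $\Opt(\mu,\nu)$ for all $\mu,\nu$.

{\rm(ii)} The conditional measures $\sigma^x$ can be chosen Borel in $(\sigma,x)$.

{\rm(iii)} There is a Borel mapping $(\nu,s)\mapsto\xi_\nu(s)$ with $\lambda\circ\xi_\nu^{-1}=\nu$ for every probability measure $\nu$ on $\R^d$.

{\rm(iv)} If $g_n$ are measurable mappings from a measurable space to a compact metric space, then there are measurable indices $n_1(v)<n_2(v)<\cdots$ such that $g_{n_k(v)}(v)$ converges for every $v$.}
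\vskip .1in

We also need the multidimensional Fatou lemma in the form due to Artstein \cite{Ar}, see also \cite{Ba}. The measure space in it may have atoms.

\vskip .1in
{\bf Theorem B.}
{\it Let $f_n$ be a uniformly integrable sequence of $\R^k$-valued functions on a finite measure space, and let their integrals converge. Then there is an integrable function $f$ such that $\int f=\lim_n\int f_n$ and $f(v)$ is a limit point of the sequence $f_n(v)$ for almost every $v$.}
\vskip .1in

\begin{lemma}\label{l1}
Let measures $\tau_k\ge0$ on $X\times Y$ converge weakly to $\tau$, and let their projections be dominated by fixed finite measures with finite second moments. Then
$\int_{B_1\times B_2}\psi\,d\tau_k\to\int_{B_1\times B_2}\psi\,d\tau$
for all sets $B_1,B_2$ measurable with respect to the dominating measures and all continuous $\psi$ of at most quadratic growth.
\end{lemma}
\begin{proof}
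The projections of $\tau$ obey the same bounds. By these bounds we can truncate $\psi$ with an error that is small uniformly in $k$. For bounded $\psi$, approximate $I_{B_1}$ and $I_{B_2}$ in $L^1$ of the dominating measures by continuous functions with values in $[0,1]$. The error is again uniform in $k$.
\end{proof}

Until Theorem~\ref{t1} is proved, we fix $\mu,\nu,\sigma_n,\sigma$ as in its statement, and Borel versions $b_n$ and $b$ of $b_{\sigma_n}$ and $b_\sigma$. A plan is optimal exactly when it is concentrated on the graph of the subdifferential of a proper lower semicontinuous convex function \cite[Theorem 2.12]{Vi}. Applying this to $\sigma/2+\sum_{n\ge1}2^{-n-1}\sigma_n$, we obtain one such function $\varphi$ for which the closed set $\Gamma=\{(x,y)\colon y\in\partial\varphi(x)\}$ carries $\sigma$ and all $\sigma_n$. Every element of $\Pi(\mu,\nu)$ concentrated on $\Gamma$ is optimal.

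We regard $\Gamma$ as the edge set of a bipartite graph on the disjoint union $W$ of $X$ and $Y$. The set $N(v)$ of neighbors of a vertex is closed and convex, since $N(x)=\partial\varphi(x)$ and $N(y)=\partial\varphi^*(y)$. We have
\begin{equation}\label{face}
\ri N(v)\cap N(v')\ne\emptyset\quad\Longrightarrow\quad N(v)\subset N(v').
\end{equation}
Indeed, for $v,v'\in X$ the function $y\mapsto\varphi(v')+\varphi^*(y)-\langle v',y\rangle$ is nonnegative and affine on $N(v)$. If it vanishes at a relatively interior point, it vanishes on all of $N(v)$. The case of $Y$ is symmetric.

Let $m$ be the measure on $W$ equal to $\mu$ on $X$ and to $\nu$ on $Y$. Let $H$ be the countable set of its atoms, and let
$$
W_0=\{v\in W\setminus H\colon\dim N(v)\le1\}.
$$
A \emph{component} will mean a connected component of the graph induced on $W_0$. A vertex in $W$ is a \emph{leaf} if it has exactly one neighbor in $W$. A vertex in $W_0$ is \emph{flat} if it has two common neighbors with some other vertex of $W$. The set $\{v\colon\dim N(v)\ge j\}$ and the set of vertices on cycles of length four are projections of $\sigma$-compact sets. Hence $W_0$ and the sets of leaves and of flat vertices are Borel.

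\begin{lemma}\label{l2}
{\rm(i)} The measure $m$ is concentrated on $W_0\cup H$.

{\rm(ii)} If a component contains a flat vertex, then all its vertices are flat, and $N$ is constant on its part in $X$ and on its part in $Y$.

{\rm(iii)} A nonflat vertex of $W_0$ has at most two neighbors that are not leaves. A nonflat component is adjacent to at most two atoms.
\end{lemma}
\begin{proof}
(i) This is the usual argument for singular sets of monotone mappings, see \cite{AA}. There is a Lipschitz mapping on $\R^d$, the resolvent of $\partial\varphi$, that takes $x+y$ to $x$ for all $(x,y)\in\Gamma$. If $\dim N(x)\ge2$, then $x+N(x)$ contains a point with two rational coordinates. So all such $x$ lie in countably many Lipschitz images of $\R^{d-2}$, which for $d=2$ are points. The same holds in $Y$.

(ii) Let $v\in W_0$ have two common neighbors with $v'\ne v$. Their midpoint lies in $\ri N(v)\cap N(v')$, so $N(v)\subset N(v')$. Thus $N(w)$ contains the segment $[v,v']$ for each $w\in N(v)$. If also $w\in W_0$, then $w$ is flat, and the midpoint of $[v,v']$ lies in $\ri N(w)$. By \eqref{face} the set $N(w)$ is the same for all such $w$. It remains to move along paths in the component.

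(iii) If $v\in W_0$ is not flat and $\dim N(v)=1$, then all points of $\ri N(v)$ are leaves by \eqref{face}. This proves the first claim. An atom adjacent to $v\in W_0$ is not a leaf, since otherwise $\sigma$ would give positive mass to an edge at $v$. If a leaf in $W_0$ is adjacent to an atom, it is a component by itself. In any other nonflat component the vertices that are not leaves, if there are any, form a cycle or a finite or infinite path. By the first claim, at most two edges lead from it to atoms.
\end{proof}

Let $\mathcal{I}$ be the $\sigma$-algebra of $m$-measurable subsets of $W_0$ that are unions of components. The union of all components meeting a Borel set is Souslin, and therefore belongs to $\mathcal{I}$.

Take a dense sequence $y_j$ in $Y$ and put $\varkappa(x)=({\rm dist}(y_j,N(x)))_{j\ge1}$ for $x\in X\cap W_0$. This mapping is Borel, because its coordinates are lower semicontinuous. It determines $N(x)$:
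\begin{equation}\label{code}
y\in N(x)\quad\Longleftrightarrow\quad \varkappa_j(x)\le|y_j-y|\ \hbox{ for all } j .
\end{equation}
Let $\mu^z$ be a Borel family of conditional measures for $\mu|_{X\cap W_0}$ given $\varkappa=z$. Split $X\cap W_0$ into the Borel sets
$$
X_a=\{x\colon\mu^{\varkappa(x)}(\{x\})>0\},\qquad X_c=\{x\colon\mu^{\varkappa(x)}(\{x\})=0\}.
$$
The mapping $\varkappa$ is countable-to-one on $X_a$. Almost all conditional measures of $\mu|_{X_c}$ given $\varkappa$ are atomless.

\begin{lemma}\label{l3}
There are countably many disjoint sets $C_i\in\mathcal{I}$, each adjacent to only finitely many atoms, whose union contains $\mu$-almost all of $X_a$.
\end{lemma}
\begin{proof}
For each finite subset of $H$, take the union of the components whose set of adjacent atoms is exactly this subset. These are the sets $C_i$.

A remaining component is flat and is adjacent to infinitely many atoms. By Lemma~\ref{l2}(ii) it contains a vertex $v$ with an atom in $\ri N(v)$. By \eqref{face} there are only countably many sets $N(v)$ with this property. Suppose that the component meets $X$. If $v\in X$, then $N(v)$ determines the value of $\varkappa$ on its part in $X$. If $v\in Y$, then this part is $N(v)\cap W_0$, so the value is again determined. Hence $\varkappa$ takes countably many values on $X_a\setminus\bigcup_iC_i$. This set is therefore countable, and it contains no atoms of $\mu$.
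\end{proof}

The next lemma provides compactness along components.

\begin{lemma}\label{l4}
There are $\mathcal{I}$-measurable mappings $g_n\colon W_0\to[-\infty,\infty]^\infty$ such that for $\mu$-almost every $x\in X_a$ the following holds: whenever a subsequence $g_{n_k}(x)$ converges, each coordinate of $b_{n_k}(x)$ converges in $[-\infty,\infty]$.
\end{lemma}
\begin{proof}
We construct the coordinates of $g_n$ separately for the two kinds of components.

By the Luzin--Novikov theorem, $X_a$ is a countable union of Borel sets $X_j$ on which $\varkappa$ is injective. So $b_n=u_{n,j}\circ\varkappa$ on $X_j$ with Borel mappings $u_{n,j}$. On a flat component that meets $X$, the mapping $\varkappa$ has a single value $z$. Let $g_{n,j}=u_{n,j}(z)$ on the whole of such a component, and $g_{n,j}=0$ on all other components. These mappings are $\mathcal{I}$-measurable, and $b_n=g_{n,j}$ at the flat points of $X_j$.

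Now let $W_1$ be the union of the nonflat components. On the set of edges whose end in $X$ is a leaf, a plan concentrated on $\Gamma$ is determined by $\mu$. The same is true for $Y$ and $\nu$. Hence $\sigma_n-\sigma$ vanishes on the edges containing a leaf. Let $G$ be the set of edges that contain no leaf and have an end in $W_1$, and let $\zeta_n=(\sigma_n-\sigma)|_G$. Put
$$
G_X=\{(x,y)\in G\colon x\in W_1\},\qquad G_Y=\{(x,y)\in G\colon y\in W_1\}.
$$
The projection of $\zeta_n|_{G_X}$ on $X$ is zero, and so is that of $\zeta_n|_{G_Y}$ on $Y$.

Each vertex of $W_1$ lies on at most two edges of $G$. Let $\alpha\colon G\to G$ interchange any two edges with a common end in $X\cap W_1$ and fix all other edges. Define $\beta$ in the same way for $Y\cap W_1$. These involutions are Borel by the Luzin--Novikov theorem. The edges of $G$ that meet a given component, if there are any, form one orbit of the countable group generated by $\alpha$ and $\beta$.

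For a Borel set $B\subset G_X$ the function $I_B+I_B\circ\alpha$ on $G_X$ depends only on $x$. Hence $\zeta_n(\alpha(B))=-\zeta_n(B)$. Similarly, $\zeta_n(\beta(B))=-\zeta_n(B)$ for $B\subset G_Y$. Thus $\varrho=\sum_n2^{-n}|\zeta_n|$ is invariant under $\alpha$ and $\beta$, and Borel densities $r_n=d\zeta_n/d\varrho$ satisfy
$$
r_n\circ\alpha=-r_n\ \hbox{ on } G_X,\qquad r_n\circ\beta=-r_n\ \hbox{ on } G_Y
$$
almost everywhere. After setting all $r_n$ equal to zero on an invariant Borel null set, we have these identities everywhere.

For $e\in G$ let $l(e)$ be the least $n$ with $r_n(e)\ne0$, and let $g_{n,0}(e)=r_n(e)/r_{l(e)}(e)$. If there is no such $n$, put $l(e)=1$ and $g_{n,0}(e)=0$. The functions $l$ and $g_{n,0}$ are constant on orbits. So they define $\mathcal{I}$-measurable functions on $W_0$, taken to be $1$ and $0$, respectively, on components that meet no edge of $G$. On $\{l=j\}$ we have $\zeta_n=g_{n,0}\,\zeta_j$. Multiplying by $y$ and projecting on $X$, we find that
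$$
b_n(x)-b(x)=g_{n,0}(x)\,\bigl(b_{l(x)}(x)-b(x)\bigr)\quad\hbox{for all } n
$$
at $\mu$-almost every $x\in X\cap W_1$. The mappings $g_n=(g_{n,j})_{j\ge0}$ have the required property.
\end{proof}

For $C\in\mathcal{I}$ let $E(C)$ be the set of edges with an end in $C$. Disjoint sets in $\mathcal{I}$ give disjoint sets of edges.

\begin{lemma}\label{l5}
Let $C\in\mathcal{I}$ be adjacent to only finitely many atoms, let the numbers $V_{C\cap X_a}(\sigma_n)$ converge, and let $\psi_1,\ldots,\psi_p$ be bounded continuous functions on $X\times Y$. Then there is a measure $\tau\ge0$ on $E(C)$ such that

{\rm(i)} $\tau$ and $\sigma|_{E(C)}$ have the same projections;

{\rm(ii)} they give the same integrals to all $\psi_j$ and to the functions $I_{\{a\}}(x)\,y$ and $I_{\{a\}}(x)|y|^2$, where $a\in H\cap X$;

{\rm(iii)} $V_{C\cap X_a}(\tau)=\lim_nV_{C\cap X_a}(\sigma_n)$.
\end{lemma}
\begin{proof}
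Let $H_C$ be the finite set of atoms adjacent to $C$. Call a measure $\tau\ge0$ on $E(C)$ \emph{admissible} if its projections agree with $m$ on $C$ and vanish outside $C\cup H_C$. The measures $\sigma_n|_{E(C)}$ and $\sigma|_{E(C)}$ are admissible by Lemma~\ref{l2}(i). An admissible measure has mass at most $m(C)\le2$, so its projections are dominated by $m'=m+2\sum_{a\in H_C}\delta_a$. By Prohorov's theorem and Lemma~\ref{l1}, the admissible measures form a weakly compact set.

Let $\Psi$ be the vector function made up of the $\psi_j$, the functions $I_{\{a\}}(x)(1,y,|y|^2)$ for $a\in H_C\cap X$, and the functions $I_{\{a\}}(y)$ for $a\in H_C\cap Y$. Each admissible $\tau$ defines a vector measure
$$
\Lambda_\tau(B)=\Bigl(\int_{E(B)}\Psi\,d\tau,\ V_{B\cap X_a}(\tau)\Bigr),\qquad B\in\mathcal{I},\ B\subset C .
$$
Since $\tau(E(B))\le m(B)$, for every $R>0$ the variation of $\Lambda_\tau$ on $B$ is at most
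$$
c\int_{E(B)}(1+|y|^2)\,d\tau\le c(1+R^2)\,m(B)+c\int_{\{y\in Y\colon|y|>R\}}|y|^2\,dm',
$$
where $c$ depends only on $\Psi$. So $\Lambda_\tau$ has an $\mathcal{I}$-measurable density $f_\tau$ with respect to $m$, and the family of all these densities is uniformly integrable. The same truncation and Jensen's inequality show that the functions $|b_\tau|^2$ are uniformly $\mu$-integrable on $C\cap X$.

Let $f_n$ be the density corresponding to $\sigma_n|_{E(C)}$. By Lemma~\ref{l1},
\begin{equation}\label{lim}
\lim_{n\to\infty}\int_Cf_n\,dm=\Bigl(\int_{E(C)}\Psi\,d\sigma,\ \lim_{n\to\infty}V_{C\cap X_a}(\sigma_n)\Bigr).
\end{equation}
Apply Theorem~B on $C$ with the $\sigma$-algebra $\mathcal{I}$, and let $f$ be the resulting function. Taking successively the least indices at which $|f_n-f|<1/k$, and then using Theorem~A(iv), we obtain $\mathcal{I}$-measurable indices $n_k(v)$ such that $f_{n_k(v)}(v)\to f(v)$ and $g_{n_k(v)}(v)$ converges for almost all $v\in C$. Set
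$$
\tau_k=\sum_{j=1}^\infty\sigma_j|_{E(\{v\in C\colon n_k(v)=j\})}.
$$
These measures are admissible, $f_{\tau_k}(v)=f_{n_k(v)}(v)$, and $b_{\tau_k}(x)=b_{n_k(x)}(x)$ almost everywhere on $C\cap X$. By uniform integrability, $\Lambda_{\tau_k}(C)$ tends to $\int_Cf\,dm$, which is the vector \eqref{lim}.

Passing to a subsequence, we may assume that $\tau_k$ converges weakly to an admissible measure $\tau$. Lemma~\ref{l1} gives $\int\Psi\,d\tau=\int_{E(C)}\Psi\,d\sigma$. Together with admissibility this proves (i) and (ii).

By Lemma~\ref{l4} the coordinates of $b_{\tau_k}$ converge almost everywhere on $C\cap X_a$. Their squares are uniformly integrable, so the limits are finite and the convergence holds in $L^2(\mu|_{C\cap X_a})$. The limit is $b_\tau$, because $\int_{B\times Y}y\,d\tau_k\to\int_{B\times Y}y\,d\tau$ for every measurable $B$. The integrals of $|y|^2$ over $(C\cap X_a)\times Y$ also converge. Hence $V_{C\cap X_a}(\tau_k)\to V_{C\cap X_a}(\tau)$, which proves (iii).
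\end{proof}

\begin{lemma}\label{l6}
Every plan $\pi\in\Pi(\mu,\nu)$ concentrated on $\Gamma$ is a weak limit of plans $\pi_\varepsilon\in\Pi(\mu,\nu)$ that are concentrated on $\Gamma$, agree with $\pi$ outside $X_c\times Y$, and satisfy $V_{X_c}(\pi_\varepsilon)=0$.
\end{lemma}
\begin{proof}
Put $z(x)=(\varkappa(x),\lfloor x/\varepsilon\rfloor)$, with integer parts taken coordinatewise. Let $\mu_z$ and $\nu_z$ be the conditional distributions of $x$ and of $y$ given $z(x)=z$ under $\pi|_{X_c\times Y}$. Almost all $\mu_z$ are atomless. So, for a fixed Borel injection $\iota\colon X\to\R$, the function $F_z(x)=\mu_z(\{x'\colon\iota(x')\le\iota(x)\})$ takes $\mu_z$ to $\lambda$. With $\xi$ from Theorem~A(iii), define
$$
S(x)=\xi_{\nu_{z(x)}}\bigl(F_{z(x)}(x)\bigr),
$$
and replace $\pi|_{X_c\times Y}$ by the image of $\mu|_{X_c}$ under $x\mapsto(x,S(x))$. This changes neither the distribution of $x$ nor the joint distribution of $(z(x),y)$. Thus the new plan $\pi_\varepsilon$ lies in $\Pi(\mu,\nu)$, and it is concentrated on $\Gamma$ by \eqref{code}. Since $z(x)$ determines $x$ up to $\varepsilon\sqrt d$, we have $\pi_\varepsilon\to\pi$ as $\varepsilon\to0$.
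\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
We may assume that the neighborhood is open and is defined by the integrals of bounded continuous functions $\psi_1,\ldots,\psi_p$. Take the sets $C_i$ from Lemma~\ref{l3}. Pass to a subsequence along which $V(\sigma_n)$ tends to its lower limit and each $V_{C_i\cap X_a}(\sigma_n)$ converges. For every $i$ replace $\sigma|_{E(C_i)}$ by the measure from Lemma~\ref{l5}. We obtain a plan $\pi\in\Pi(\mu,\nu)$ concentrated on $\Gamma$. It gives the same integrals to the $\psi_j$ as $\sigma$ does, so it lies in the neighborhood.

For each atom $a$ of $\mu$, Lemma~\ref{l5}(ii) and Lemma~\ref{l1} give $V_{\{a\}}(\pi)=V_{\{a\}}(\sigma)=\lim_nV_{\{a\}}(\sigma_n)$. Up to a null set, $X\setminus X_c$ is the disjoint union of the atoms and the sets $C_i\cap X_a$. Therefore
$$
V_{X\setminus X_c}(\pi)=\sum_a\lim_nV_{\{a\}}(\sigma_n)+\sum_i\lim_nV_{C_i\cap X_a}(\sigma_n)\le\lim_nV(\sigma_n).
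$$
Take for $\sigma'$ the plan $\pi_\varepsilon$ from Lemma~\ref{l6} with $\varepsilon$ small. The last assertion follows, since by compactness there is a convergent minimizing sequence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Clearly (i) implies (ii). If $\sigma^x$ is a Dirac measure outside $B$, then $V(\sigma)\le R^2\mu(B)+\int_{|y|>R}|y|^2\,d\nu$ for all $R$. So (ii) implies (iii). By Theorem~\ref{t1}, (iii) implies (i).

For (iv) we use the known formula for directional derivatives of $K$ (cf. \cite[Section 7.3]{AGS} and \cite{AJ}), whose derivation is short. Every plan in $\Pi(\mu_{\varepsilon v},\nu)$ is the image of a plan in $\Pi(\mu,\nu)$ under $(x,y)\mapsto(x+\varepsilon v(x),y)$. Hence
$$
K(\mu_{\varepsilon v},\nu)=\min_{\sigma\in\Pi(\mu,\nu)}
\Bigl(\int|x-y|^2\,d\sigma-2\varepsilon\langle v,b_\sigma-{\rm id}\rangle_{L^2(\mu)}\Bigr)+\varepsilon^2\|v\|^2 .
$$
Both terms in parentheses are continuous on the compact set $\Pi(\mu,\nu)$, and as $\varepsilon\to0$ all limit points of the minimizers are optimal plans. So the right derivative at $\varepsilon=0$ equals $-2\max_{\sigma\in\Opt(\mu,\nu)}\langle v,b_\sigma-{\rm id}\rangle$. For optimal $\sigma$ we have $\|b_\sigma-{\rm id}\|^2=K(\mu,\nu)-V(\sigma)$. Thus the supremum in (iv) equals $(1-D(\mu,\nu)/K(\mu,\nu))^{1/2}$.
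\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Write $\Opt_t$, $D(t)$ and $\Phi_n(t)$ for the objects corresponding to $(\mu_t,\nu_t)$. Since $V$ is upper semicontinuous, for every open $B\subset\mathcal{P}_2(\R^{2d})$ we have
$$
\inf\{V(\sigma)\colon\sigma\in\Opt_t\cap B\}=\inf\{V(\Phi_n(t))\colon\Phi_n(t)\in B\}.
$$
This is a measurable function of $t$. In particular, $D$ is measurable, and $T_0=\{D=0\}\in\mathcal{T}$ by Theorem~\ref{t1}.

Enumerate the open balls with rational radii and centers in a countable dense set, and write $2B$ for the ball with twice the radius of $B$. Call $B$ \emph{good for} $t$ if the above infimum equals $D(t)$. In this case some minimizing sequence converges to a point of the closure of $B$. By Theorem~\ref{t1}, the ball $2B$ then contains a minimizer of $V$ on $\Opt_t$.

Let $B_k(t)$ be the first ball $B$ that is good for $t$, has radius less than $1/k$, and satisfies
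$$
\sup_{2B}V\le D(t)+1/k,\qquad \overline{2B}\subset 2B_{k-1}(t),
$$
the last condition being omitted for $k=1$. Such a ball exists: by upper semicontinuity, every sufficiently small ball containing a given minimizer in $2B_{k-1}(t)$ will do. By induction, the index of $B_k(t)$ is measurable in $t$. The centers converge to a measure $\sigma_t$, which is therefore measurable in $t$. It lies in the closed set $\Opt_t$ and in all the balls $2B_k(t)$, so $V(\sigma_t)=D(t)$.

Finally, using Theorem~A(ii), put $S_t(x)=\int y\,\sigma_t^x(dy)$ when this integral exists and $S_t(x)=0$ otherwise. For $t\in T_0$ the plan $\sigma_t$ is concentrated on the graph of $S_t$.
\end{proof}

\section{The Monge problem on curves with a parameter}

To prove Theorem~\ref{t3} we encode systems of functional equations by Monge problems, and Souslin sets by such systems. The geometric ingredient is a continuous version of the observation of Dewdney and Vranch \cite{DV} that points of the curve $\gamma$ have pairwise adjacent Voronoi cells.

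\begin{lemma}\label{l7}
There is a symmetric polynomial mapping $c\colon\R^2\to\R^3$ with rational coefficients such that the points of $\gamma(\R)$ nearest to $c(a,b)$ are exactly $\gamma(a)$ and $\gamma(b)$.
\end{lemma}
\begin{proof}
The nonnegative polynomial
$$
(s-a)^2(s-b)^2\bigl((s+a+b)^2+1+2(a^2+ab+b^2)\bigr)
$$
vanishes only at $a$ and $b$. It has the form $s^6+s^4+c_3s^3+c_2s^2+c_1s+c_0$. So it differs by a constant from $|\gamma(s)-c(a,b)|^2$, where $c(a,b)=(-c_1,1-c_2,-c_3)/2$.
\end{proof}

A \emph{system} consists of finitely many unknown Borel functions $f_i$ on $(0,1)$ with values in finite sets, and finitely many conditions of the form
\begin{equation}\label{cond}
\bigl(f_{i_1}(p_1(s)),\ldots,f_{i_k}(p_k(s))\bigr)\in R\quad\hbox{for almost all } s\in(0,1).
\end{equation}
Here $R$ is a given set of tuples, and the $p_j$ are nonconstant polynomials with rational coefficients that map $(0,1)$ into itself. The functions $f_1,f_2$ take values in $\{0,1\}$. For $t=(t_1,t_2)\in[0,1]^2$, a \emph{$t$-solution} is a solution with $f_i=I_{(0,t_i)}$ almost everywhere for $i=1,2$.

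\begin{lemma}\label{l8}
For every system there are measures $\mu$ and $\nu_{t_1,t_2}$ of the form in Theorem~{\rm\ref{t3}} such that, for each of the costs $h(|x-y|)$, the Monge problem is solvable exactly when the system has a $t$-solution. A jointly Borel family of optimal mappings yields a jointly Borel family of solutions.
\end{lemma}
\begin{proof}
We first make the system linear. By binary coding we may assume that all unknowns take values in $\{0,1\}$. Write $\bar f=1-f$, and call the symbols $f$ and $\bar f$ \emph{literals}. For each condition \eqref{cond} introduce new unknowns $w$ and $g_e$, $e\in\{0,1\}^k$, and replace the condition by the equations
$$
\sum_eg_e(s)=1,\qquad \bar f_{i_j}(p_j(s))+\sum_{e\colon e_j=1}g_e(s)=1\quad(j\le k),
$$
$$
\sum_{e\in R}g_e(s)+w(s)+w(s)=1 .
$$
Add the two equations $f_i(s)=I_{(0,t_i)}(s)$. The solutions of these equations with values in $\{0,1\}$ correspond to the $t$-solutions. Solutions with values in $[0,1]$ always exist: choose the other $f_i$ arbitrarily with values in $\{0,1\}$, let $g_e$ indicate the tuple in \eqref{cond}, and let $w$ be $0$ or $1/2$.

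Every equation $Q$ has the form $\sum_{j=1}^k\ell_j(p_j(s))=a_Q(s)$ with literals $\ell_j$. Add to the list its complement $\bar Q$, namely $\sum_j\bar\ell_j(p_j(s))=k-a_Q(s)$. The terms of the equations now come in complementary pairs. Assign distinct integers $n_\ell$ and $n_Q$ to all literals and all equations. For the equation $Q$ containing $t_i$ we take $n_Q=2i+1$ and $n_{\bar Q}=2i$. Define
$$
\tilde\mu=\sum_{\rm terms}[c(n_\ell+p(s),\,n_Q+s)]+\sum_{\rm pairs}[c(n_\ell+p(s),\,n_{\bar\ell}+p(s))],
$$
$$
\tilde\nu=\sum_{\rm terms}[\gamma(n_\ell+p(s))]+\sum_Q(a_Q\lambda)\circ\gamma(n_Q+\cdot)^{-1}.
$$
The sums over terms run through all terms $\ell(p(s))$ of all equations $Q$, with multiplicity. The sum over pairs has one summand for each complementary pair of terms. The two equations containing $t_i$ together contribute $[\gamma(2i+t_i+s)]$ to the last sum, and all other $a_Q$ are nonnegative integers. Both measures have mass $n$, three times the number of pairs. So $\mu=\tilde\mu/n$ and $\nu_{t_1,t_2}=\tilde\nu/n$ have the required form.

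Given a solution with values in $[0,1]$, transport $\tilde\mu$ as follows. From $c(n_\ell+y,n_Q+s)$ send the fraction $\ell(y)$ to $\gamma(n_Q+s)$ and the rest to $\gamma(n_\ell+y)$. From $c(n_\ell+y,n_{\bar\ell}+y)$ send the fraction $\ell(y)$ to $\gamma(n_\ell+y)$ and the rest to $\gamma(n_{\bar\ell}+y)$. The equations show that the result is $\tilde\nu$. Thus for every $t$ there is a plan that moves each point only to its nearest points on $\gamma(\R)$. Consequently, the optimal plans are exactly the plans with this property. If the solution takes values in $\{0,1\}$, the constructed plan is given by a Borel mapping, since $c$ is continuous and injective on $\{a<b\}$.

Conversely, let $S$ be an optimal mapping. It sends $\mu$-almost every point $c(a,b)$ to $\gamma(a)$ or $\gamma(b)$. For each unknown $f$ put
\begin{equation}\label{read}
f(y)=1\ \hbox{ if } S\bigl(c(n_f+y,n_{\bar f}+y)\bigr)=\gamma(n_f+y),\qquad f(y)=0\ \hbox{ otherwise.}
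\end{equation}
For a term $\ell(p(s))$ of $Q$, let $z(s)=1$ if $S$ sends $c(n_\ell+p(s),n_Q+s)$ to $\gamma(n_Q+s)$, and let $z(s)=0$ otherwise. Fix a literal $\ell$, let $(p_j,z_j)$ correspond to the terms containing it, and put $\varrho=\sum_j\lambda\circ p_j^{-1}$. On the arc $\gamma((n_\ell,n_\ell+1))$ the equality $\tilde\mu\circ S^{-1}=\tilde\nu$ reads
$$
\ell\,\varrho+\sum_j\bigl((1-z_j)\lambda\bigr)\circ p_j^{-1}=\varrho .
$$
Restricting it to $\{\ell=1\}$ and to $\{\ell=0\}$, we see that $z_j=\ell\circ p_j$ almost everywhere for all $j$. On the arc $\gamma((n_Q,n_Q+1))$ the same equality says that the functions $z$ of the terms of $Q$ add up to $a_Q$. Hence \eqref{read} defines a solution. This formula also proves the last assertion.
\end{proof}

A set is \emph{effectively closed} if its complement is the union of a list of basic open sets produced by an algorithm. The basic sets here are products of rational intervals and of cylinders given by finite words. We use the classical simulation of Turing machines by tilings with a prescribed corner, see \cite{Han}, \cite{Har}.

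\vskip .1in
{\bf Theorem C.}
{\it Let $\Sigma$ be finite and let $P\subset\Sigma^{\mathbb{N}_0}$ be effectively closed. There exist a finite set $\Delta$ of tiles, some of them labelled by letters of $\Sigma$, a set $\Delta_0\subset\Delta$ and sets $R_1,R_2\subset\Delta^2$ with the following property. Call $\theta\colon\mathbb{N}_0^2\to\Delta$ a tiling if $\theta(0,0)\in\Delta_0$, $(\theta(i,j),\theta(i+1,j))\in R_1$ and $(\theta(i,j),\theta(i,j+1))\in R_2$ for all $i,j$. Then in every tiling the labelled tiles are exactly those in the row $j=0$, and the sequences of labels that occur in tilings are exactly the elements of $P$.}
\vskip .1in

The rows of a tiling are the successive configurations of a machine that halts on the input $\omega$ exactly when $\omega\notin P$. The idea of reaching Souslin sets by requiring a letter to occur infinitely often is Harel's \cite{Har}. In the next lemma this requirement is enforced by measurability.

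\begin{lemma}\label{l9}
For every effectively closed set $F\subset[0,1]^2\times\mathbb{N}_0^\infty$ there is a system that has a $t$-solution exactly when the section $F_t$ is not empty. Every $t$-solution determines a point $z\in F_t$, and whether $z_1=0$ is decided by the integral of one of the unknowns over a fixed interval.
\end{lemma}
\begin{proof}
For $\eta\in\{0,1\}^{\mathbb{N}_0}$ put $\langle\eta\rangle=\sum_k\eta_k2^{-k-1}$ and $\chi(\eta)=2^{1-\langle\eta\rangle}-1$. The mapping $\chi$ is a computable surjection onto $[0,1]$. Write the complement of $F$ as the union of a computable list of sets $U\times[w]$, where $U$ is a rational rectangle and $[w]$ is the cylinder of a word $w_1\ldots w_j$. Let $P$ consist of the triples $\omega=(\omega^0,\omega^1,\omega^2)$ of binary sequences for which there is no $(U,w)$ in the list such that $(\chi(\omega^1),\chi(\omega^2))\in U$ and $\omega^0$ begins with $0^{w_1}1\ldots0^{w_j}1$. This is an effectively closed set of sequences in the alphabet $\Sigma=\{0,1\}^3$. If $\omega^0=0^{z_1}10^{z_2}1\ldots$, then $\omega\in P$ means that $(\chi(\omega^1),\chi(\omega^2),z)\in F$. So we need a system whose $t$-solutions encode exactly those $\omega$ for which
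\begin{equation}\label{goal}
\omega\in P,\qquad\chi(\omega^i)=t_i\ \ (i=1,2),\qquad\omega^0\hbox{ contains infinitely many ones.}
\end{equation}

We write all unknowns other than $f_1,f_2$ as functions of $u=-\log_2s\in(0,\infty)$. The point $au+b$ corresponds to $2^{-b}s^a$. So we may impose any condition on the values at finitely many points $au+b$ with integers $a\ge1$, $b\ge0$. After an affine change of $s$, we may also restrict it to $u$ in $(0,1)$, $(1,2)$ or $(1,\infty)$. All identities below hold almost everywhere. Put $L_k=(2^k,2^{k+1})$ for $k\ge0$, and let $\{u\}$ be the fractional part of $u$.

\emph{Markers.} Let $\alpha$ take values in $\mathbb{Z}/6\mathbb{Z}$, and require $\alpha=0$ on $(0,1)$ and $\alpha(u+1)=\alpha(u)+1$. Then $\alpha(6u)=\lfloor6\{u\}\rfloor$. Hence our conditions may refer to the inequalities $\{u\}<1/2$ and $\{u\}<1/3$, and to the first binary digit $\delta(u)$ of $\{u\}$. Next, require $\beta=2$ on $(0,1)$, $\beta=0$ on $(1,2)$, and $\beta(2u)=1-\beta(u)$ for $u>1$. Then $\beta=k\bmod2$ on $L_k$. Two points with ratio between $1$ and $2$ have equal values of $\beta$ exactly when both lie in $(0,1)$ or in the same $L_k$.

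\emph{The sequence.} For an unknown $\omega$ with values in $\Sigma$ and for $j=2,4$, require $\omega(ju)=\omega(3u)$ whenever $\beta(ju)=\beta(3u)$. Every function constant on $(0,1)$ and on each $L_k$ satisfies this. Conversely, if $3u\in L_k$, then one of the points $2u$, $4u$ lies in $L_k$. So in the coordinate $\log_2u\bmod1$ the restriction of $\omega$ to $L_k$ is invariant under the irrational rotation by $\log_23$. By ergodicity it is a constant $\omega_k$. We identify $\omega$ with the sequence $(\omega_k)$.

\emph{The condition $\omega\in P$.} Take the tiles from Theorem~C and an unknown $\vartheta$ whose values are tiles or a blank. Require $\vartheta\in\Delta_0$ on $(1,2)$. Whenever $\vartheta(u)$ is a tile, require that
$$
(\vartheta(u),\vartheta(2u))\in R_1\ \hbox{ if }\{u\}<1/2,\qquad
(\vartheta(u),\vartheta(3u))\in R_2\ \hbox{ if }\{u\}<1/3,
$$
and that its label, if it has one, be $\omega(u)$. If $\omega\in P$, take a corresponding tiling $\theta$, put $\vartheta=\theta(i,j)$ on $(2^i3^j,2^i3^j+1)$, and let $\vartheta$ be blank elsewhere. This satisfies the requirements. Conversely, if they hold, then for almost every $u\in(1,1+6^{-k})$ the values $\vartheta(2^i3^ju)$, $i,j\le k$, tile a square correctly, and the labels in its bottom row agree with $\omega$. By compactness there is a tiling of $\mathbb{N}_0^2$ with the labels $\omega$. Thus $\omega\in P$.

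\emph{The parameters.} For $i=1,2$ take unknowns $e_i$ with values in $\{0,1\}$. For $u>1$ require $e_i(u)=\delta(u)$ if $\delta(u)\ne\omega^i(u)$, and $e_i(u)=e_i(2u)$ otherwise. This compares binary expansions digit by digit. Its unique solution on $(1,\infty)$ equals $1$ at $u\in L_k$ exactly when $\{u\}>\langle\omega^i_k\omega^i_{k+1}\ldots\rangle$. Require also
$$
e_i(2-\log_2(1+s))=f_i(s),\qquad s\in(0,1).
$$
This is allowed, since in the original variable the argument of $e_i$ is $(1+s)/4$. The left side is the indicator of $(0,\chi(\omega^i))$. So for a $t$-solution this condition means that $\chi(\omega^i)=t_i$.

\emph{Infinitely many ones.} Take an unknown $g$ with values in $\mathbb{Z}/2\mathbb{Z}$. For $u>1$ require
$$
g(u+1)=g(u)\ \hbox{ if }\beta(u+1)=\beta(u),\qquad
g(u)=\delta(u)+g(2u)\ \hbox{ if }\omega^0(u)=0 .
$$
The first condition means that $g(u)=g_k(\{u\})$ on $L_k$. If $\omega^0$ has infinitely many ones, let $j_k\ge0$ be the number of consecutive zeros starting at position $k$. Then the sum of the first $j_k$ binary digits can serve as $g_k$. Suppose instead that $\omega^0$ vanishes from position $k$ on. Then for $y\in(0,1)$ with binary digits $y_1,y_2,\ldots$ we have
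$$
g_k(y)=y_1+\cdots+y_j+g_{k+j}(\{2^jy\})\quad\hbox{for all } j .
$$
Changing any one digit therefore changes $g_k$. So the set $\{g_k=1\}$ fills exactly half of every dyadic interval, which contradicts the Lebesgue density theorem.

The system thus expresses \eqref{goal}. Finally, $z_1=0$ exactly when $\int_1^2\omega^0(u)\,du=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Let $O_1,O_2,\ldots$ be a computable list of the basic open sets in $[0,1]\times\mathbb{N}_0^\infty$. Let $F$ consist of all $(t,r,z)$ such that $r$ lies in the Cantor set and $(t,z)\notin O_j$ whenever the $j$th digit of $r$, in its ternary expansion with digits $0$ and $2$, equals $2$. This set is effectively closed. Every closed subset of $[0,1]\times\mathbb{N}_0^\infty$ is its section at some $r$. Apply Lemmas~\ref{l9} and~\ref{l8} to $F$. Since every Souslin set is the projection of such a section, we obtain (i).

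By Novikov's theorem \cite[Theorem 35.2]{Ke}, there are disjoint sets $A_0,A_1\subset[0,1]$ with Souslin complements that cannot be separated by a Borel set. Take closed sets $F_i\subset[0,1]\times\mathbb{N}_0^\infty$ with projections $[0,1]\setminus A_i$. Choose $r$ for which the section of $F$ is
$$
\{(t,z)\colon z_1\in\{0,1\},\ (t,(z_2,z_3,\ldots))\in F_{z_1}\}.
$$
Its projection is $[0,1]$, so the Monge problem is solvable for all $t$. A jointly Borel family of optimal mappings would give a jointly Borel family of solutions. By Fubini's theorem the set of $t$ for which the corresponding point has $z_1=0$ would be Borel. But this set contains $A_1$ and is disjoint from $A_0$, a contradiction.
\end{proof}

\begin{remark}\label{r1}
\rm
(i) The function $D$ is Borel on all of $\mathcal{P}_2(\R^d)^2$, as the beginning of the proof of Theorem~\ref{t2} shows. Taking a non-Borel set $A$ in Theorem~\ref{t3}, we find $t\notin A$ with $D(\mu,\nu_{t,r})=0$. So Theorem~\ref{t1} and Corollary~\ref{c1} also fail on curves in $\R^3$.

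(ii) In every dimension the solvable pairs form a Souslin set, being the projection of the Borel set $\{(\mu,\nu,\sigma)\colon\sigma\in\Opt(\mu,\nu),\,V(\sigma)=0\}$. Thus Theorem~\ref{t3}(i) realizes every possible solvability set of a Borel family on $[0,1]$. For $d\ge3$ the unsolvable pairs do not form a Souslin set. Hence unsolvability cannot be characterized by the existence of a dual object that ranges over a Polish space and satisfies a Borel condition.
\end{remark}

\begin{remark}\label{r2}
\rm
For $d>3$ and the quadratic cost, multiply $\mu$ and $\nu_{t,r}$ by Lebesgue measure on $[0,1]^{d-3}$. The products are carried by finitely many polynomial surfaces of dimension $d-2$. An optimal mapping for them has the form $(x,x')\mapsto(S(x,x'),x')$, where $S(\cdot,x')$ is optimal for $(\mu,\nu_{t,r})$ for almost all $x'$. So both assertions of Theorem~\ref{t3} persist; in the proof of (ii) one integrates over $x'$ as well. Therefore the dimension $d-2$ in the definition of $\mathcal{R}_d$ cannot be lowered for any $d\ge3$.
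\end{remark}

\end{document}
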